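# A Short Proof of Search-Tree Scaling in Parallel Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth that Monte Carlo Tree Search (MCTS) reaches under the pUCT rule depends on the exploration schedule and on the number of threads. Cheng, Tsai, Hong, and Kandemir classified this dependence in four theorems with separate proofs. We derive all four from one elementary lemma. The visit counts along the optimal path cut the simulation budget into consecutive blocks, one per level. The pUCT rule bounds the length of a block in terms of any point inside it, and integrating the reciprocal length counts the blocks. The same argument lets the schedule and the thread count vary together. For example, with $n$ simulations, $T=o(n)$ contending threads, and the MuZero schedule, the depth is $\Theta\big(n/(\sqrt n\log n+T)\big)$ until a terminal state is reached.

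## 1 Introduction

Planning with a limited budget requires a choice between following the best line further and testing its alternatives. AlphaZero [3] and MuZero [4] make this choice with the pUCT rule, which descends from the work of Rosin [2]. Each simulation spent on an alternative is lost to all deeper levels of the best line, so exploration limits depth. Tree parallelism [5] adds a second loss, because threads act on outdated statistics.

Cheng et al. [1] quantified both effects. After $n$ simulations, the optimal path has depth of order $\sqrt n$ for a constant exploration coefficient. For a schedule $c(\cdot)$ the order is $\log n+\int_1^n dm/(c(m)\sqrt m)$. For a constant coefficient and $T$ contending threads it is $\int_1^n dm/(\sqrt m+T)$. Their proofs estimate the number of visits lost at each level and then compare the resulting recurrence with an integral. Each of the three settings needs its own comparison.

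We replace these arguments with a single one. Give a state $s$ with optimal action $a^*$ the *block* $[N(s,a^*),\,N(s)+1)$, where $N$ denotes visit counts. Along the optimal path these blocks tile $[0,n+1)$, so, before a terminal state is reached,

$$1+\text{depth}=\int_0^{n+1}\frac{dy}{\text{length of the block containing }y}.$$

We show that this length is essentially $\min\{c(y)\sqrt y,\,y\}+T$, up to constant factors and an affine change of $y$. Such a change costs only constants inside the integral, and the classification follows.

Section 4 states the results, and Appendix A proves them without using any external result.

## 2 Background

### 2.1 pUCT Formula

We use the model of [1]. The search runs $n$ simulations from a nonterminal root $s_0$. When all have finished, $N(s,a)$ is the number of selections of action $a$ at state $s$, and $N(s)=\sum_a N(s,a)$. Thus $N(s_0)=n$. The first simulation to enter any other state expands it and selects nothing there. Hence a reached nonterminal child $s'$ of $s$ under action $a$ satisfies

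$$N(s')=N(s,a)-1. \tag{1}$$

**Definition 1** (pUCT)**.** Put $F(m)=c(m)\sqrt m$. A selection at $s$ that sees parent count $\bar N$, action counts $\bar n_a$, and value estimates $\hat Q(s,a)$ chooses an action maximizing

$$\hat Q(s,a)+F(\bar N)\,\frac{P(s,a)}{1+\bar n_a}, \tag{2}$$

where $P(s,\cdot)$ is the prior distribution. Ties may be broken arbitrarily.

### 2.2 Parallel MCTS

With $T\ge1$ threads, the counts seen by a selection may be stale. As in [1, Appendix B.2], each visible count is nonnegative and falls short of the corresponding number of previously issued selections by an amount between $0$ and $T$. Sequential search has no lag, and we include it by taking $T=1$.

## 3 Related Work

The closest work is that of Cheng et al. [1], which to our knowledge contains the only earlier proofs of Theorems 1–4 below. We take three ingredients from it: comparing scores at the last selection of an action, the function $\min\{F(m),m\}$, and summing integrals along the optimal path. Our contribution is an estimate that holds at every point of a block, for all schedules and thread counts at once, and that makes their separate recurrence analyses unnecessary.

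Bounding an action's count by a score comparison is standard in bandit theory [6], as is an additive penalty for delayed feedback [7]. Coquelin and Munos [8] and Orseau and Munos [9] chain such comparisons along a path to obtain regret lower bounds. Grill et al. [10] relate pUCT visit frequencies to a regularized policy. These works concern regret or the allocation at one node, whereas our subject is depth.

The integral of a reciprocal step size is a classical bound on the duration of a decreasing process. It appears in the work of Karp, Upfal, and Wigderson [11] and in the variable drift theorem, surveyed by Lengler [12]. The lower-bound version of Doerr, Fouz, and Witt [13] evaluates the step size at a displaced argument. Our counting step is a deterministic instance of these ideas.

## 4 Characterization of the Asymptotic Tree Structure

Sections 4.1 and 4.2 state the four theorems of [1] with their original numbers. Section 4.3 states the joint theorem through which we prove them.

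We write $A\lesssim B$ when $A\le CB$ for a constant $C$ depending only on the schedule and the constants in the assumptions. We write $A\asymp B$ when this holds in both directions.

### 4.1 Exploration Coefficient

**Assumption 1** (Regularity)**.** There are constants $b$, $p>0$, $0<\delta\le\Delta$, and an integer $m_0\ge1$ such that every nonterminal state $s$, with optimal action $a^*$, satisfies the following.

1. There are at most $b$ actions, and some $a\ne a^*$ has $P(s,a)\ge p$.
2. Every selection with $\bar N\ge m_0$ sees $\delta\le\hat Q(s,a^*)-\hat Q(s,a)\le\Delta$ for all $a\ne a^*$.

**Remark 1.** This follows from the hypotheses of [1]. There the true gaps lie in $[\Delta_{\min},\Delta_{\max}]$, and the estimates are assumed to converge uniformly [1, Remark 9 and Appendix B.2]. Choose $m_0$ so that the errors are at most $\Delta_{\min}/4$, and take $\delta=\Delta_{\min}/2$ and $\Delta=\Delta_{\max}+\delta$.

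**Definition 2** (Depth)**.** The optimal path $s_0,s_1,\dots$ follows $a^*$ from the root. Its length is $L\in\{1,2,\dots,\infty\}$, and $H_{\rm opt}\le L$ is the depth of its last reached state. The depth of the whole search tree is $H_{\max}$.

**Theorem 1** (Constant coefficient [1])**.** *For sequential search with constant $c>0$ under Assumption 1:*

1. *$N(s,a)=\Theta(\sqrt{N(s)})$ as $N(s)\to\infty$, for each $a\ne a^*$ with $P(s,a)>0$.*
2. *$H_{\rm opt}=\Theta(\min\{L,\sqrt n\})$.*
3. *$H_{\max}=O(\sqrt n)$.*

**Assumption 2** (Schedule)**.** The function $c$ is positive and continuous on $[1,\infty)$, and $F$ is eventually nondecreasing. In addition, either $c(m)=o(\sqrt m)$, or $P(s,a^*)\ge p$ at every nonterminal state.

**Theorem 2** (General coefficient [1])**.** *For sequential search under Assumptions 1 and 2,*

$$H_{\rm opt}=\Theta\left(\min\left\{L,\ \log n+\int_1^n\frac{dm}{c(m)\sqrt m}\right\}\right).$$

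*The logarithm can be omitted if $c(m)=O(\sqrt m)$, and the integral can be omitted if $c(m)=\Omega(\sqrt m)$.*

**Remark 2.** The statement in [1] does not list a lower bound on $P(s,a^*)$, but its proof invokes one for every schedule, just after Equation (58) there. We do not need it when $c(m)=o(\sqrt m)$. The next example shows that it cannot be removed altogether.

**Example 1.** Take an infinite binary tree with exact value estimates, all gaps equal to $1/4$, and $F(m)=m$. Let $P(s,a^*)=2^{-x-2}$ at depth $x$. Suppose $a^*$ is selected at $s_x$ for the $k$th time, with $k\ge2$, at parent count $m$. The other action has count at most $m-1$, so its bonus is at least $1/2$. Thus $1/4+2^{-x-2}m/k\ge1/2$, that is, $k\le2^{-x}m$. It follows that $N(s_{x+1})\le2^{-x}N(s_x)$. Hence $H_{\rm opt}=O(\sqrt{\log n})$ rather than $\Theta(\log n)$.

### 4.2 Parallelism

**Theorem 3** (Constant parallelism [1])**.** *For constant $c>0$ and fixed $T$ under Assumption 1, $H_{\rm opt}=\Theta(\min\{L,\sqrt n\})$.*

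**Assumption 3** (Contention)**.** There are constants $\rho>0$ and $K\ge0$ such that at least $\rho T-K$ selections are suboptimal at every nonterminal state of the optimal path with $N(s)\ge m_0$.

**Remark 3.** The contention assumption of [1] supplies a window of at least $\rho T$ selections, of which at most $K$ are optimal. It therefore implies Assumption 3. For fixed $T$, Assumption 3 holds automatically with $\rho=1$ and $K=T$.

**Theorem 4** (General parallelism [1])**.** *For constant $c>0$ and $T=o(n)$ under Assumptions 1 and 3,*

$$H_{\rm opt}=\Theta\left(\min\left\{L,\ \int_1^n\frac{dm}{\sqrt m+T}\right\}\right).$$

*The integral is $\Theta(\sqrt n)$ if $T=O(\sqrt n)$ and $\Theta(n/T)$ if $T=\Omega(\sqrt n)$. On the full range $1\le T\le n$, the same estimate holds for $1+H_{\rm opt}$.*

**Remark 4.** The proof in [1] also uses $T=o(n)$, just after Equation (96) there. The added $1$ is necessary on the full range. If $T=n$, all simulations may choose a suboptimal root action before any backup arrives, leaving $H_{\rm opt}=0$.

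### 4.3 Interaction between Parallelism and Exploration Coefficient

Define

$$g(y)=\min\{F(y),y\}+T,\qquad I=\int_1^n\frac{dy}{g(y)}. \tag{3}$$

**Theorem 5** (Joint scaling)**.** *Under Assumptions 1–3, for all $n,T\ge1$, we have $H_{\rm opt}\lesssim1+I$. If $H_{\rm opt}<L$, then also $I\lesssim1+H_{\rm opt}$.*

Since $1/g(y)$ is the larger of $1/(F(y)+T)$ and $1/(y+T)$,

$$I\asymp\log\frac{n+T}{1+T}+\int_1^n\frac{dm}{c(m)\sqrt m+T}. \tag{4}$$

**Example 2** (MuZero)**.** The MuZero schedule is increasing and satisfies $c(m)\asymp\log(1+m)$, so $g(y)\asymp\sqrt y\log(1+y)+T$ for $y\ge1$. We have $(n-1)/g(n)\le I\le n/T$. Dropping $T$ and splitting the integral at $\sqrt n$ also gives $I\lesssim\sqrt n/\log n$. Therefore, for $T=o(n)$ under Assumptions 1 and 3,

$$H_{\rm opt}=\Theta\left(\min\left\{L,\ \frac{n}{\sqrt n\log n+T}\right\}\right).$$

**Remark 5** (Comparison of proofs)**.** To bound the depth from below, [1] must control the integral over one step of the recurrence, and it does so in three ways:

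- For Theorems 1 and 3, it bounds the ratio of consecutive counts (its Equation (45)).
- For Theorem 2, it incurs a logarithmic error at each step, telescopes the errors, and absorbs them with a separate depth bound (its Equations (62)–(64)).
- For Theorem 4, it uses a substitution specific to the square root (its Equation (102)).

Each route also needs an estimate of the count at the deepest reached state. In our proof one affine substitution replaces all of these steps. We also need no preliminary lemmas on infinite exploration and no split between small and large $T$.

## 5 Concluding Remarks

The depth classification for pUCT reduces to two score comparisons and a tiling of the simulation budget. The argument is deterministic, holds for finite $n$, and treats the schedule and the thread count together. Like [1], it assumes accurate value estimates and thread contention. Deriving these properties from a particular backup rule and virtual-loss scheme is a separate problem.

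## A Proof

Enlarge $m_0$ so that $F$ is nondecreasing on $[m_0,\infty)$, and redefine $F$ to equal $F(m_0)$ on $[0,m_0]$. This is harmless: we compare scores only when $\bar N\ge m_0$, and $I$ changes by at most $m_0$ because $g\ge1$. Now $F$ is positive and nondecreasing on $[0,\infty)$.

For a nonterminal state $s$, write $N=N(s)$, $n_a=N(s,a)$, and $P_a=P(s,a)$, with subscript $*$ for $a^*$. Its block and block length are

$$J=[n_*,\,N+1),\qquad w=N+1-n_*=1+\sum_{a\ne a^*}n_a.$$

**Lemma 1** (Block length)**.** *Under Assumptions 1 and 2, there is a constant $C\ge1$ such that, for every nonterminal state and every $y\in J$,*

$$g(y/2)\ \lesssim\ w+T\ \lesssim\ g\big(C(y+T)\big).$$

*Proof.* Divide the scores (2) by $F(\bar N)$. At a selection with $\bar N\ge m_0$, each $a\ne a^*$ satisfies

$$\frac{P_a}{1+\bar n_a}\ge\frac{\delta}{F(\bar N)}+\frac{P_*}{1+\bar n_*}\quad\text{if }a\text{ is chosen}, \tag{5}$$

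$$\frac{P_a}{1+\bar n_a}\le\frac{\Delta}{F(\bar N)}+\frac{P_*}{1+\bar n_*}\quad\text{if }a^*\text{ is chosen}. \tag{6}$$

Visible counts never exceed final counts. The last selection of any action $a$ follows $n_a-1$ earlier ones, so it sees $\bar N,\bar n_a\ge n_a-1-T\ge n_a-2T$.

(a) (Upper bound) For each $a\ne a^*$, either $n_a<m_0+2T$, or (5) applies at its last selection and gives

$$\frac1{n_a-2T}\ge\frac{\delta}{F(N)}+\frac{P_*}{1+n_*}.$$

Keep the first term on the right, solve for $n_a$, and sum over the at most $b$ actions. This gives the first of the two bounds

$$w\lesssim T+F(N),\qquad w\lesssim T+n_*. \tag{7}$$

If $P_*\ge p$, keeping the second term gives the second bound. Otherwise $F(m)=o(m)$, so the first bound yields $w\le O(T)+N/2\le O(T)+(n_*+w)/2$, which again gives the second.

Since $n_*\le y$, it follows that $N+1=n_*+w\le z:=C(y+T)$ for a constant $C\ge1$. Thus $w\le z$ and $w\lesssim T+F(z)$, and together these give $w+T\lesssim g(z)$.

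(b) (Lower bound) Put $u=y/2$. If $u\le w+2T+m_0$, then $g(u)\le u+T\lesssim w+T$. Otherwise $n_*-2T>y-w-2T>u+m_0$, so (6) applies at the last selection of $a^*$ and gives

$$\frac{P_a}{1+n_a}\le\frac{\Delta}{F(u)}+\frac1u\le\frac{\Delta+1}{\min\{F(u),u\}}\qquad(a\ne a^*). \tag{8}$$

Choose $a\ne a^*$ with $P_a\ge p$. Since $1+n_a\le w$, we get $\min\{F(u),u\}\lesssim w$, and so $g(u)\lesssim w+T$. □

### A.1 Joint Scaling

*Proof of Theorem 5.* Write $H=H_{\rm opt}$, and consider the blocks of the nonterminal states among $s_0,\dots,s_H$. The first ends at $n+1$. By (1), each later one ends where its predecessor begins. They are therefore disjoint subintervals of $[0,n+1)$, and each satisfies $\int_J dy/w=1$.

(a) (Upper bound) There are at least $H$ blocks. Their counts $N$ are distinct, so at most $m_0$ of them have $N<m_0$. For the others, Assumption 3 gives $\rho T\le w+K\le(K+1)w$, and Lemma 1 then gives $w\gtrsim g(y/2)$ throughout $J$. Summing over blocks and using $g\ge1$,

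$$H-m_0\ \lesssim\ \int_0^{n+1}\frac{dy}{g(y/2)}=2\int_0^{(n+1)/2}\frac{du}{g(u)}\le2(1+I).$$

(b) (Lower bound) If $H<L$, then $s_H$ is nonterminal and $N(s_H,a^*)=0$, so the $H+1$ blocks cover $[0,n+1)$. By Lemma 1,

$$H+1\ \gtrsim\ \int_0^{n+1}\frac{dy}{g(C(y+T))}=\frac1C\int_{CT}^{C(n+1+T)}\frac{dz}{g(z)}\ge\frac IC-1.$$

The last step uses $\int_0^{CT}dz/g(z)\le C$, which holds because $g\ge T$. Hence $I\lesssim1+H$. □

Theorem 5 gives $1+H_{\rm opt}\asymp1+\min\{L,I\}$. If $I\to\infty$, it also forces $H_{\rm opt}\ge1$ eventually, so

$$H_{\rm opt}=\Theta(\min\{L,I\}). \tag{9}$$

In that case a fixed finite $L$ is eventually attained exactly, because $I\lesssim1+L$ must fail.

### A.2 Exploration Coefficient

Here $T=1$, so Assumption 3 is automatic.

*Proof of Theorem 2.* Since $F$ is bounded away from zero on $[1,\infty)$, (4) gives $I\asymp\log n+\int_1^n dm/F(m)\to\infty$. Apply (9). The integral is $\Omega(\log n)$ when $F(m)=O(m)$, and it is $O(\log n)$ when $F(m)=\Omega(m)$. □

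*Proof of Theorem 1.* A constant coefficient satisfies Assumption 2, so Part (2) is a case of Theorem 2. By (7) and Lemma 1 at $y=N$, every nonterminal state has $w\asymp\sqrt{N+1}$.

For Part (1), the upper bound follows from $n_a<w$. For large $N$, the point $y=N$ satisfies $y/2>w+2+m_0$, so (8) applies and gives $1+n_a\gtrsim P_a\sqrt N$.

For Part (3), take any path from the root of the search tree, and give each edge $(s,a)$ the interval $[n_a,N+1)$. By (1), these are disjoint subintervals of $[0,n+1)$. The length is $w$ if $a=a^*$. Otherwise it is at least $1+n_*\gtrsim w$, by (7). Each interval thus has length $\gtrsim\sqrt y$ at each of its points $y$, so the number of edges is $\lesssim\int_0^{n+1}dy/\sqrt y=O(\sqrt n)$. □

### A.3 Parallelism

*Proof of Theorems 3 and 4.* For constant $c$, we have $g(y)\asymp\sqrt y+T$ on $[1,\infty)$. Moreover,

$$\frac{n-1}{\sqrt n+T}\le\int_1^n\frac{dy}{\sqrt y+T}\le\min\Big\{2\sqrt n,\frac nT\Big\},$$

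so both this integral and $I$ have order $n/(\sqrt n+T)$ for $n\ge2$. If $T=o(n)$, then $I\to\infty$ and (9) applies. For all $T\le n$ we have $I\gtrsim1$, and hence $1+H_{\rm opt}\asymp\min\{L,I\}$. This proves Theorem 4. Theorem 3 is the case of fixed $T$, where Assumption 3 holds by Remark 3. □
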